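\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ii}{\imath}
\newcommand{\ti}{\tilde\imath}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Prom}{\operatorname{Prom}}
\newcommand{\Near}{\operatorname{Near}}

\title{A Multiscale Barrier Determines the Cost of\\ Posterior Sampling with Diffusion Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
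A pretrained diffusion model describes an image prior at every noise scale, and many solvers for linear inverse problems visit these scales once, from coarse to fine. We determine how many score evaluations posterior sampling requires near an arbitrary bounded prior, for an arbitrary measurement operator. The answer is the exponential of a multiscale barrier, which records how many regions of the prior agree with the data at one scale but fail at finer ones. One particle sweep with learned scores attains this cost. Conversely, every algorithm must pay it after a small random perturbation of the prior that does not raise the barrier, even with exponentially accurate scores. At a fixed undersampling ratio, and unless the noise is superexponentially small, the logarithms of the two bounds differ by a constant per measurement. The bounds give the same exponent as the noise level $\sigma$ tends to zero. For a randomly oriented operator, the barrier is the height of a peak in one scalar curve. It disappears for priors with regular scaling, however disconnected they are. With a fixed number $m$ of measurements, their posteriors can be sampled with $\operatorname{polylog}(1/\sigma)$ evaluations, whereas the general bound for rejection sampling grows like $\sigma^{-m}$.
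\end{abstract}

\section{Introduction}
In deblurring, super-resolution, and inpainting, an image $x\in\R^d$ is observed through
\begin{equation}\label{eq:model}
 y=Ax+\sigma\xi,\qquad A\in\R^{m\times d},\qquad \xi\sim\mathcal N(0,I).
\end{equation}
Given a prior $\mu$, Bayesian reconstruction asks for a sample from the posterior
\[
 p(dx\mid y)\propto\mu(dx)\exp\bigl(-\norm{Ax-y}^2/2\sigma^2\bigr).
\]
A diffusion model gives access to $\mu$ through the scores of the smoothed densities $\pi_\tau=\mu*\mathcal N(0,\tau^2I)$. It does not supply the scores of the smoothed posteriors $\pi_\tau^y$.

Liu, Pang, Wang, and Zheng \cite{source} replace the exact path $\pi_\tau^y$ by an explicit surrogate. In its nominal form it is
\begin{equation}\label{eq:surrogate}
 \bar\pi_\tau(z\mid y)\propto\pi_\tau(z)\exp\Bigl[-\tfrac12(Az-y)^\top\Gamma_\tau^{-1}(Az-y)\Bigr],
 \qquad \Gamma_\tau=\sigma^2I+\tau^2AA^\top .
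\end{equation}
Their premise is that a single pass through all the scales is an efficient way to condition the prior. Their tracking theorem assumes a log-Sobolev inequality at each scale and a bound on the transport defect of \eqref{eq:surrogate}, so the premise remains open for general priors. What does one coarse-to-fine pass cost? Can another use of the network do better? For which priors do the scales bring a real saving?

We answer these questions with one quantity. To see what it measures, cut the prior into cells of size $\tau$ and keep the cells that agree with $y$ to precision $\tau$. Suppose that $e^{F}$ cells remain. Suppose also that the measurements produced by a typical cell fill only a fraction $e^{-C}$ of the region into which it projects. A search for a cell that agrees with $y$ to full precision then ends either by exhausting the list or by a chance success, after about $e^{\min\{F,C\}}$ trials. We call $\min\{F,C\}$ the \emph{barrier} at scale $\tau$, and we prove that this count is correct for every prior.
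\begin{itemize}
\item \textbf{Matching bounds at every prior and operator.} A particle sweep samples the posterior at a cost exponential in the highest barrier. It does so also for small random perturbations of the prior, and on these perturbations no algorithm is substantially cheaper (Theorem~\ref{thm:main}). No smoothness, connectivity, or functional inequality is assumed.
\item \textbf{A formula for the barrier.} Add $\frac12\log\det\Gamma_\tau$ to the information that the diffusion state carries about the image. For a randomly oriented operator, the barrier is the prominence of a peak of this curve. For every other orientation it is at least as large (Theorem~\ref{thm:profile}).
\item \textbf{An exponential saving from the scales.} Priors with regular scaling have no such peak. For them the dependence on the noise level falls from a power of $1/\sigma$ to a power of $\log(1/\sigma)$. If the prior merely has a local dimension almost everywhere, the cost is $\sigma^{-o(1)}$ (Corollary~\ref{cor:regular} and Section~\ref{sec:examples}).
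\end{itemize}

\section{Related work and positioning}
\paragraph{Worst-case hardness and tractable classes.}
Gupta et al.\ \cite{gupta} analyze rejection sampling, with a bound that grows like $\sigma^{-m}$, and construct priors for which posterior sampling is cryptographically hard. Moitra, Risteski, and Rohatgi \cite{mrr} prove NP-hardness for a single measurement with exponentially small noise. Efficient samplers are known under susceptibility conditions \cite{bruna}, for log-concave priors \cite{xgp}, and for sparse priors \cite{lxc}. Query lower bounds for unconditional sampling hide random codebooks from the score oracle \cite{xp,settling}. Each of these results concerns either a designed hard instance or a particular favorable class.

\paragraph{Particle methods and information identities.}
Filtering against a noised copy of the measurement appears in \cite{trippe,cardoso,dou}, and our algorithm is a version of these methods. Nonasymptotic bounds for guided particle systems are given in \cite{strasman}. Golowich et al.\ \cite{golowich} control sequential Monte Carlo through the tails of the ratio between exact and intermediate targets. Our Proposition~\ref{prop:sweep} is a variant of their bound and serves only as a tool. Aghapour, Bayraktar, and Cohen \cite{aghapour} bound the bias of projection methods by a conditional mutual information, and Meng \cite{meng} describes the flow of measurement information along the exact path.

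\paragraph{Projections and lattices.}
The formula for random orientations uses the potential-theoretic proof of Marstrand's projection theorem \cite{marstrand,kaufman}, applied scale by scale as in the dimension profiles of Falconer and Howroyd \cite{fh}. The resulting curve resembles the replica potential that governs message passing for separable priors \cite{krzakala}. Our perturbation uses discrete Gaussians whose phases disappear under smoothing \cite{mr}. Gupta et al.\ \cite{gupta} used this device to hide a one-way function from a score network.

\paragraph{Position of this work.}
To our knowledge, no earlier result gives upper and lower bounds that match at each individual prior. The main new step is a perturbation that applies to any prior, forces every algorithm to search, and provably leaves the barrier no higher than before.

\section{The multiscale barrier and the cost of conditioning}
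Throughout, $\mu$ is a Borel probability measure on the closed ball $\Ball(0,\sqrt d)$, which contains all images with pixel values in $[-1,1]$. The operator $A$ has rank $m$ and norm one, and $0<\sigma\le1/2$. The letter $c$ denotes absolute constants, and $\phi_s$ is the density of $\mathcal N(0,s^2I)$.

Let $X\sim\mu$ and $Z_\tau=X+W_{\tau^2}$, where $W$ is an independent Brownian motion. By Tweedie's identity, evaluating a score is equivalent to evaluating a denoiser. A denoiser $\hat x$ is \emph{$\delta$-accurate} if
\[
 \E\norm{\hat x(Z_\tau,\tau)-\E[X\mid Z_\tau]}^2\le\delta^2\tau^2\qquad\text{for all }\tau>0 .
\]
A \emph{sampler} receives $(A,\sigma,y)$, with $y$ generated from $X$ by \eqref{eq:model}. It evaluates $\hat x$ at adaptively chosen points and scales and returns $\hat X$. Randomness and other computation are free. Its \emph{error} is the infimum of
\[
 \PP\bigl(\norm{\hat X-X'}>\sigma\sqrt d\,\bigr)
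\]
over couplings in which $X'$ is an exact posterior sample for the same $y$. The probability includes the draw of $y$.

Fix $n\ge c_0(d+\log(1/\sigma))$, where $c_0$ is a sufficiently large absolute constant, and put
\begin{equation}\label{eq:slack}
 R=n/m,\qquad \Lambda=m\log R .
\end{equation}
Then $R\ge c_0d/m$ and $\Lambda\ge\log n$. We determine log-costs to within $O(\Lambda)$. For random variables, write $U\preceq U'$ if, for every $k\ge1$,
\[
 \PP(U>U'+c_k\Lambda)\le c_kn^{-k}
\]
with $c_k$ depending only on $k$. Write $U\approx U'$ if both $U\preceq U'$ and $U'\preceq U$. These relations can be added or chained a bounded number of times. They are preserved by maxima and minima over $n^{O(1)}$ indices.

\subsection{Exact path, surrogate path, and barrier}
We use coordinates given by the right singular vectors of $A$, and identify $\R^m$ with the first $m$ of them. Let $v_i\ge\sigma$ be $\sigma$ divided by the $i$th singular value. Then $y$ is equivalent to observing each $X_i$, $i\le m$, with noise level $v_i$. As in \cite{snips,cardoso}, we realize this noise on the diffusion path and define the measurement and its continuation by
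\begin{equation}\label{eq:Y}
 Y=\bigl((Z_{v_i})_i\bigr)_{i\le m},\qquad Y_\tau=\bigl((Z_{\tau\vee v_i})_i\bigr)_{i\le m}.
\end{equation}
The variable $Y_\tau$ can be produced by adding independent noise to $Y$, or to the measured coordinates of $Z_\tau$. It equals $Y$ when $\tau\le\sigma$.

For observations $V$ and $S$, define the information densities
\[
 \ii(V)=\log\frac{d\PP(X\in\cdot\mid V)}{d\mu}(X),\qquad \ii(V\mid S)=\ii(V,S)-\ii(S).
\]
Their means are mutual informations. Also set
\[
 \kappa_\tau=\tfrac12\log\det(\Gamma_\tau/\sigma^2)=\tfrac12\sum_{i\le m}\log(1+\tau^2/v_i^2).
\]
As a function of $\log\tau$, this is increasing, convex, and $m$-Lipschitz.

\begin{definition}[Multiscale barrier]
The \emph{ambiguity}, the \emph{lacunarity}, and the \emph{barrier} at scale $\tau$ are
\begin{equation}\label{eq:barrier}
 F_\tau=\ii(Z_\tau)-\ii(Y_\tau),\qquad C_\tau=\kappa_\tau-\ii(Y\mid Z_\tau),\qquad B_\tau=\min\{F_\tau,C_\tau\}.
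\end{equation}
The barrier tail is $\beta(t)=\sup_{\sigma\le\tau\le1}\PP(B_\tau>t)$.
\end{definition}

Thus $F_\tau$ is what the diffusion state knows beyond the continued measurement, and $C_\tau$ is the measurement capacity below scale $\tau$ that the prior leaves unused.

Let $D_\tau$ be the log-density ratio, evaluated at $Z_\tau$, of the law of $Z_\tau$ given $(Y,Y_\tau)$ to its law given $Y_\tau$. Since $Y$ and $Z_\tau$ are independent given $(X,Y_\tau)$, Bayes' rule gives
\begin{equation}\label{eq:D}
 D_\tau=\ii(Y)-\ii(Y_\tau)-\ii(Y\mid Z_\tau).
\end{equation}

\begin{proposition}[The barrier bounds the path mismatch]\label{prop:mismatch}
For any prior with $\PP(\norm X>2\sqrt d)\le e^{-n}$, the following hold.
\begin{enumerate}
\item[(a)] $D_\tau\preceq B_\tau$ and $0\preceq B_\tau\preceq\kappa_\tau$. If $\tau\ge R$, then $B_\tau\approx0$.
\item[(b)] $B_\tau\preceq B_s+m\log(\tau/s)$ for $0<s\le\tau$.
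\item[(c)] If $y$ is a measurement of $X$ with noise independent of $W$, then
\[
 \log\frac{\pi_\tau^y(Z_\tau)}{\bar\pi_\tau(Z_\tau\mid y)}\approx D_\tau .
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:info} contains the proof. By part (c), $D_\tau$ measures the distance between the exact and surrogate paths of \cite{source}.

\subsection{A coarse-to-fine sweep}
Choose scales $\tau_0>\dots>\tau_K$ with $\tau_K\le\sigma$, including every $v_i$ below $\tau_0$. Put
\[
 q_k=\tau_k^2,\qquad \varrho_k=q_{k+1}/q_k,\qquad \omega_k^2=q_{k+1}(1-\varrho_k),\qquad I_k=\{i\le m:v_i\le\tau_k\}.
\]
The prior transition is $\mathcal N(\bar z_k(z),\omega_k^2I)$, where
\begin{equation}\label{eq:step}
 \bar z_k(z)=\hat x(z,\tau_k)+\varrho_k\bigl(z-\hat x(z,\tau_k)\bigr).
\end{equation}
This is the prior step of PD-IMEX \cite{source} at relative Langevin intensity one. The data enter through resampling.

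\begin{algorithm}[ht]
\caption{Coarse-to-fine particle sweep}\label{alg}
\begin{algorithmic}[1]
\Require Measurement $Y$, levels $v_i$, denoiser $\hat x$, grid $(\tau_k)$, particle number $N$
\State Simulate the path $O_k=Y_{\tau_k}$ by adding Brownian increments to $Y$
\State Draw $z_0^1,\dots,z_0^N$ independently from the Gaussian law of $z\sim\mathcal N(0,q_0I)$ given the observations $(O_0)_i=z_i+\mathcal N(0,(v_i^2-q_0)_+)$, $i\le m$
\For{$k=0,\dots,K-1$}
\State Weight each particle by $f_k(z)=\prod_{i\in I_{k+1}}\phi_{\omega_k}\bigl((O_{k+1})_i-\bar z_k(z)_i\bigr)$
\State Draw $N$ parents independently, with probabilities proportional to these weights
\State Move each by the prior transition, then copy the coordinates in $I_{k+1}$ from $O_{k+1}$
\EndFor
\State Return a uniformly chosen final particle
\end{algorithmic}
\end{algorithm}

The sweep uses $KN$ evaluations, one per particle and scale.

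\begin{proposition}[Particle bound with learned scores]\label{prop:sweep}
Consider any prior with $\E\norm X^2\le4d$, a $\delta$-accurate denoiser, and a grid with $q_k/q_{k+1}\le1+\gamma\le2$. Set
\[
 T=\log(q_0/q_K),\qquad \epsilon^2=2d/q_0+\gamma d(1+T)+\delta^2T .
\]
For every $t\ge0$, the total variation distance between the laws of $(Y,\hat X)$ and $(Y,Z_{\tau_K})$ is at most
\begin{equation}\label{eq:sweep}
 \PP\Bigl(\max_kD_{\tau_k}>t\Bigr)+15\epsilon+5\bigl((K+1)e^t/N\bigr)^{1/3}.
\end{equation}
\end{proposition}

We prove this in Appendix~\ref{app:sweep}. The required score accuracy does not depend on $N$.

\subsection{Dithered priors and the barrier law}
A sampler designed for one known prior needs no evaluations. A lower bound at $\mu$ must therefore be local minimax: it must concern a family of priors near $\mu$. We build this family by cutting $\mu$ into cells and shaking each cell by much less than its allowed diameter. For $\tau\in[\sigma,1]$, set
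\[
 g=\tau\sqrt m/R,\qquad b=\tau/R^2,\qquad M=\lceil n^2e^m\rceil,\qquad \eta=e^{-10n}.
\]

\begin{lemma}[Cells and lattice]\label{lem:geometry}
\leavevmode
\begin{enumerate}
\item[(a)] The ball $\Ball(0,\sqrt d)$ has a finite Borel partition into cells of diameter at most $2\tau\sqrt m$ such that every ball of radius $g$ meets at most $M$ cells.
\item[(b)] There is a lattice $\mathcal L\subset\R^m$ of covolume $(b/5R)^m$ for which the functions
\[
 \theta_s(w)=(b/5R)^m\sum_{l\in\mathcal L}\phi_s(w+l)
\]
satisfy $|\theta_s-1|+b\norm{\nabla\theta_s}\le\eta$ whenever $s\ge b/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{definition}[Dithering]
Fix such a partition and lattice, and let $J$ be the cell containing $X$. Give each cell $j$ an independent \emph{phase} $u_j\in\R^m/\mathcal L$, distributed as $\mathcal N(0,b^2I)$ modulo $\mathcal L$. Given $X$ and $u=(u_j)$, draw $\Delta$ from the coset $u_J$ with probabilities proportional to $\phi_b$. The dithered prior $\mu_{\tau,u}$ is the law of $\tilde X=X+\Delta$ given $u$.
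\end{definition}

Each piece of $\mu$ is replaced by a mixture of its own translates, so its internal structure is kept. When the phases are averaged out, $\Delta$ is $\mathcal N(0,b^2I)$ and independent of $X$. Dithering creates no new barrier at any scale.

\begin{proposition}[Dithering does not raise the barrier]\label{prop:stable}
Let $\tilde B_r$ be the barrier of $\mu_{\tau,u}$ at scale $r$, defined from $\tilde X$ and an independent Brownian motion. Under the joint law that includes $u$,
\[
 \tilde B_r\preceq B_{r/R^2}\qquad\text{for every }r>0 .
\]
\end{proposition}

Lemma~\ref{lem:geometry} and Proposition~\ref{prop:stable} are proved in Appendix~\ref{app:dither}. We can now state the main result.

\begin{theorem}[Barrier law]\label{thm:main}
For every $\mu$, $A$, $\sigma$, and $n$ as above, the following hold.
\begin{enumerate}
\item[(a)] Let $t\ge0$ and let $\ell\le n$ be a positive integer. With any $n^{-2}$-accurate denoiser, Algorithm~\ref{alg} can be run with at most $\sigma^{-m/\ell}e^{t+c\Lambda}$ evaluations so that its error on $\mu$ is at most
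\[
 \ell\beta(t)+c/n .
\]
For every $\tau\in[\sigma,1]$, the same bound holds for its error on $\mu_{\tau,u}$, averaged over $u$. The parameters of the algorithm depend only on $(A,\sigma,n,t,\ell)$.
\item[(b)] Let $\tau\in[\sigma,1]$ and $t\ge c\Lambda$. The priors $\mu_{\tau,u}$ have $e^{-n}$-accurate denoisers for which every sampler making at most $e^{t-c\Lambda}$ evaluations has error at least
\[
 \PP(B_\tau>t)-c/n,
\]
averaged over $u$. This holds even if the sampler knows $\mu$, $\tau$, the cells, and the lattice.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For (b), queries at scales above $b$ cannot see the phases, and each finer query sees at most $M$ of them. A posterior sample reveals a cell whose phase is unusually compatible with the data. Ambiguity prevents the sampler from guessing the true cell, and lacunarity prevents it from finding another one by chance.

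To combine the two parts, fix $\delta\in[e^{-n},n^{-2}]$. Let $\mathcal E(Q)$ be the least error that a sampler with $Q$ evaluations can guarantee, on average over $u$, for every $\tau\in[\sigma,1]$ and every measurable choice of $\delta$-accurate denoisers. Taking $\ell=\lceil\log(1/\sigma)\rceil$ gives, for $\log Q\ge c\Lambda$,
\begin{equation}\label{eq:law}
 \boxed{\ \beta(\log Q+c\Lambda)-\frac cn\ \le\ \mathcal E(Q)\ \le\ \lceil\log(1/\sigma)\rceil\,\beta(\log Q-c\Lambda)+\frac cn\ }
\end{equation}
If $d+\log(1/\sigma)=O(m)$, we can take $\Lambda=O(m)$, while the barrier can be of order $m\log(1/\sigma)$. At the level of exponents, both $\Lambda$ and the logarithmic prefactor disappear.

\begin{corollary}[Exact small-noise exponent]\label{cor:exponent}
Consider any sequence of problems with $\sigma\to0$ and $\log(d/m)=o(\log(1/\sigma))$, and take $n=c_0(d+\log(1/\sigma))$. Let
\[
 \alpha_*=\inf\bigl\{\alpha>0:\ \beta(\alpha m\log(1/\sigma))\to0\bigr\}.
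\]
Then $\mathcal E(\sigma^{-\alpha m})$ tends to zero if $\alpha>\alpha_*$, and does not tend to zero if $0<\alpha<\alpha_*$.
\end{corollary}

Indeed, $\Lambda=o(m\log(1/\sigma))$ along such a sequence. The first claim follows from Theorem~\ref{thm:main}(a) with a fixed $\ell>1/(\alpha-\alpha_*)$, and the second follows from (b).

\begin{remark}[Scope of the lower bound]
Part (b) covers every Langevin intensity, continuation schedule, restart rule, and inner loop built from denoiser evaluations. In the local minimax sense of \eqref{eq:law}, none of them improves on one sweep by more than a factor $e^{O(\Lambda)}$.
\end{remark}

\subsection{The barrier as the prominence of a peak}
Definition \eqref{eq:barrier} involves the prior and the operator jointly. For most orientations, their roles separate. Define the \emph{profile} and its geometric version by
\begin{equation}\label{eq:profile}
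 G_r=\ii(Z_r)+\kappa_r,\qquad G_r^\circ=-\log\mu\bigl(\Ball(X,r\sqrt m)\bigr)+\kappa_r .
\end{equation}
Both depend on $A$ only through its singular values. For $\tau\in[\sigma,1]$, let $\mathcal T=\{2^j\tau:j\in\mathbb Z\}\cap[\sigma,R]$ and
\[
 \Prom_\tau(G)=G_\tau-\max\Bigl\{\min_{r\in\mathcal T,\,r\le\tau}G_r,\ \min_{r\in\mathcal T,\,r\ge\tau}G_r\Bigr\}.
\]
This \emph{prominence} is the smaller of the two largest descents from $G_\tau$, one toward finer scales and one toward coarser scales. We call $A$ \emph{randomly oriented} if it is a fixed matrix multiplied on the right by an independent Haar orthogonal matrix.

\begin{theorem}[Profile formula]\label{thm:profile}
For every operator and every $\tau\in[\sigma,1]$, we have $B_\tau\succeq\Prom_\tau(G)$. If $A$ is randomly oriented, with arbitrary singular values, then
\[
 B_\tau\approx\Prom_\tau(G)\qquad\text{and}\qquad B_\tau\preceq\Prom_\tau(G^\circ),
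\]
where probabilities include the orientation.
\end{theorem}

Since $\kappa_r$ is convex in $\log r$, a peak can come only from a failure of convexity in the contribution of the prior.

\begin{corollary}[Priors without a peak]\label{cor:regular}
Let $h$ be measurable. Suppose that, for $\mu$-almost every $x$, the function $r\mapsto-\log\mu(\Ball(x,r\sqrt m))$ is within $h(x)$ of a convex function of $\log r$ on $[\sigma,R]$. For a randomly oriented operator, any $t\ge0$, and an $n^{-2}$-accurate denoiser, Algorithm~\ref{alg} with $e^{t+c\Lambda}$ evaluations has average error at most
\[
 \PP(2h(X)>t)+c/n .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:profile}.

\section{Examples}\label{sec:examples}
\paragraph{Regular priors.}
Suppose that $\mu$ is Ahlfors regular: for $x$ in its support and all $\rho>0$, the mass $\mu(\Ball(x,\rho))$ is within a factor $a$ of $\min\{1,(\rho/\sqrt d)^\alpha\}$. The dimension $\alpha$ can be smaller or larger than $m$. Corollary~\ref{cor:regular} applies with $h=\log a$. For a randomly oriented operator, the sweep therefore reaches error $c/n$ with
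\[
 a^2(n/m)^{cm}
\]
evaluations. For fixed $m$, this is polynomial in $a$, $d$, the inverse error, and $\log(1/\sigma)$. The class includes Cantor measures, whose supports are totally disconnected and which satisfy no log-Sobolev inequality.

\paragraph{Priors with a local dimension.}
Fix $\mu$ and the singular values. Suppose only that $\log\mu(\Ball(x,\rho))/\log\rho$ converges as $\rho\to0$ for $\mu$-almost every $x$. The limit $\alpha(x)$ is at most $d$ almost everywhere. Comparison with $\alpha(x)\log_+(1/r)$ gives $h(x)=o(\log(1/\sigma))$. Hence $\sigma^{-o(1)}$ evaluations give vanishing error for a randomly oriented operator. This covers all densities on the ball, finite mixtures of densities on smooth submanifolds of different dimensions, and all self-similar measures \cite{fenghu}.

\paragraph{Quantized priors.}
Let $\mu$ be uniform on $\{1/k,2/k,\dots,1\}^d$ with $k\le1/\sigma$. Let $A$ have orthonormal rows, and suppose $d\le16m$. The density of $Z_{1/k}$ is at most $2^d$, and $\ii(Z_r)\le d\log k$ for every $r$. Therefore $\ii(Z_{1/k})\approx d\log k$. Also $\ii(Z_r)\approx0$ for $r\ge2$, by Lemma~\ref{lem:info}(iii) below. Theorem~\ref{thm:profile} gives
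\[
 B_{1/k}\succeq\min\bigl\{(d-m)\log k,\ m\log(1/(k\sigma))\bigr\}.
\]
For $k=\lfloor\sigma^{-m/d}\rfloor$, the local minimax cost is thus at least $\sigma^{-m(d-m)/d}e^{-O(\Lambda)}$, whatever the orientation. If $A$ is a coordinate mask, then $D_\tau=0$ for this product prior, and the sweep has polynomial cost. That advantage rests on exact alignment and does not survive dithering.

\paragraph{The denoising loss.}
Put $\operatorname{mmse}(\tau)=\E\norm{X-\E[X\mid Z_\tau]}^2$. The I-MMSE identity \cite{gsv} states that the derivative of $\E\ii(Z_\tau)$ with respect to $\tau^{-2}$ is $\frac12\operatorname{mmse}(\tau)$. It yields
\[
 \frac{d\,\E G_\tau}{d\log(1/\tau)}=\frac{\operatorname{mmse}(\tau)}{\tau^2}-\tau^2\operatorname{tr}(A^\top\Gamma_\tau^{-1}A).
\]
The first term is the effective dimension of the prior at scale $\tau$. The second is the effective number of constraints in \eqref{eq:surrogate}. The mean profile has a peak only if, as the scale is refined, the effective dimension first exceeds the number of constraints and later falls below it.

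\section{Conclusion}
Near any bounded prior, the logarithm of the number of score evaluations needed for posterior sampling is the height of the multiscale barrier, to within $O(\Lambda)$. One coarse-to-fine sweep with resampling attains it. In this sense the single-pass premise of \cite{source} is correct. For randomly oriented operators, the cost of small noise is caused by a loss of effective dimension across scales, and regular priors avoid it.

The factor $e^{O(\Lambda)}$ is exponential in $m$, and we have not optimized its constants. The law is therefore informative at small noise. It does not decide when sampling is polynomial in $m$, as it is for well-conditioned log-concave priors. Any general advantage of the Langevin component must lie within this factor.

\appendix
\section{Information inequalities and the path mismatch}\label{app:info}
By Markov's inequality, $\E e^{U-U'}\le e^{c\Lambda}$ implies $U\preceq U'$. In particular, $\chi_m^2\approx0$. Likewise $\xi\cdot e\approx0$ if $\xi$ is standard Gaussian and $e$ is independent with $\norm e\le c\sqrt m$. Events of probability $O(e^{-n})$ can be ignored. If $p(\cdot\mid S)$ is the conditional density of $V$ and $q(\cdot\mid S)$ is any conditional density, then $\E[q(V\mid S)/p(V\mid S)]\le1$. Thus
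\begin{equation}\label{eq:basic}
 \log q(V\mid S)\preceq\log p(V\mid S).
\end{equation}

Given side information $S$, a \emph{reading at levels $\nu$} is a vector $V=(X_i+\nu_i\xi_i)_{i\le m}$ with $\xi$ standard Gaussian and independent of $(X,S)$. It is \emph{fresh} if $\xi$ is independent of all variables introduced before it.

\begin{lemma}\label{lem:info}
The following hold for every prior.
\begin{enumerate}
\item[(i)] $\ii(V\mid S)\succeq0$.
\item[(ii)] If $V$ and $V'$ are independent given $(X,S)$, then $\ii(V\mid S,V')\preceq\ii(V\mid S)$.
\item[(iii)] $\ii(V\mid S)\preceq\log[p(V\mid X,S)/q(V\mid S)]$ for any conditional density $q$. In particular, let $V=X+r\xi$ with $\xi$ standard Gaussian and independent of $(X,S)$. If $\norm{X-f(S)}\le2r\sqrt m$ outside an event of probability $O(e^{-n})$, then $\ii(V\mid S)\approx0$.
\item[(iv)] For $0\le s\le r$, both $\ii(Y_s\mid Y_r)$ and $\ii(Y_s\mid Z_r)$ are $\preceq\kappa_r-\kappa_s$.
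\item[(v)] Two readings whose levels agree to within factors $R^{O(1)}$ satisfy $\ii(V\mid S)\approx\ii(V'\mid S)$, whatever their joint law. A fresh reading $V$ at levels $v$ satisfies $\ii(V\mid Z_\tau)\approx\ii(Y\mid Z_\tau)$.
\item[(vi)] $\ii(Z_r)\preceq-\log\mu(\Ball(X,r\sqrt m))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:basic} to the laws of $X$ given $(V,S)$ and given $S$. In (ii), the right side minus the left is $\log[p(V\mid S,V')/p(V\mid S)]$, so \eqref{eq:basic} applies again.

The first claim in (iii) follows from $\ii(V\mid S)=\log[p(V\mid X,S)/p(V\mid S)]$. For the second, choose $q=\mathcal N(f(S),r^2I)$. The log-ratio is then $\xi\cdot e+\norm e^2/2$ with $e=(X-f(S))/r$.

In (iv), only the coordinates with $\nu_i:=s\vee v_i<r$ contribute. Given $X$ and the conditioning variable, such a coordinate is Gaussian with variance $\nu_i^2(1-\nu_i^2/r^2)$. Use (iii) with the product of the laws $\mathcal N((Z_r)_i,r^2-\nu_i^2)$. The log-ratio is at most $\sum_i\log(r/\nu_i)+\chi_m^2/2$, and the sum is at most $\kappa_r-\kappa_s+m$.

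For (v), take a fresh reading $V''$ at the levels of $V$. Apply (iii), predicting one reading by the other with the sum of their variances. This shows that
\[
 \ii(S,V)\approx\ii(S,V,V'')\approx\ii(S,V'')\approx\ii(S,V',V'')\approx\ii(S,V').
\]
For the second claim, let $S$ consist of the last $d-m$ coordinates of $Z_\tau$. A sufficient statistic for $(Z_\tau,Y)$ is $S$ together with a reading at levels $\tau\wedge v_i$. One for $(Z_\tau,V)$ is $S$ together with a reading at levels $(\tau^{-2}+v_i^{-2})^{-1/2}$. Now use the first claim.

For (vi), write $Z_r=X+r\xi$. Restricting the integral to the ball and using Jensen's inequality gives
\[
 e^{-\ii(Z_r)}=\int e^{\xi\cdot(x-X)/r-\norm{x-X}^2/2r^2}\mu(dx)\ge\mu(\Ball(X,r\sqrt m))\,e^{\xi\cdot e-m/2},
\]
where $e$ depends only on $X$ and $\norm e\le\sqrt m$.
\end{proof}

We also use the potential
\[
 \mathcal P_\nu(w)=\int\exp\Bigl(-\sum_{i\le m}(w_i-x_i)^2/2\nu_i^2\Bigr)\mu(dx).
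\]
A reading at levels $\nu$ satisfies
\begin{equation}\label{eq:potential}
 \ii(V)=-\log\mathcal P_\nu(V)-\chi_m^2/2\approx-\log\mathcal P_\nu(V).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:mismatch}]
(a) By \eqref{eq:D} and parts (i) and (iv) of the lemma,
\[
 F_\tau-D_\tau=\ii(Z_\tau\mid Y)\succeq0,\qquad C_\tau-D_\tau=\kappa_\tau-\ii(Y\mid Y_\tau)\succeq0 .
\]
The same parts give $0\preceq F_\tau\preceq\ii(Z_\tau)$ and $0\preceq C_\tau\preceq\kappa_\tau$. For $\tau\ge R$, part (iii) with $f=0$ gives $\ii(Z_\tau)\approx0$.

(b) We have $F_s-F_\tau=\ii(Z_s\mid Z_\tau)-\ii(Y_s\mid Y_\tau)\succeq\kappa_s-\kappa_\tau$. For a fresh reading $V$ at levels $v$, part (ii) gives $\ii(V\mid Z_s)\preceq\ii(V\mid Z_\tau)$. By (v), $C_s-C_\tau\succeq\kappa_s-\kappa_\tau$ as well. Finally, $\kappa_\tau-\kappa_s\le m\log(\tau/s)$.

(c) Represent $y$ by a fresh reading $V$ at levels $v$. Bayes' rule and (v) give
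\[
 \log\frac{\pi_\tau^y(Z_\tau)}{\pi_\tau(Z_\tau)}=\ii(V)-\ii(V\mid Z_\tau)\approx\ii(Y)-\ii(Y\mid Z_\tau).
\]
Put $\nu_i^2=v_i^2+2\tau^2$. Computing the normalizer in \eqref{eq:surrogate} by Gaussian convolution gives
\[
 \log\frac{\bar\pi_\tau(Z_\tau\mid y)}{\pi_\tau(Z_\tau)}\approx-\log\mathcal P_\nu(V).
\]
For all $w,w'$ we have $\mathcal P_{2\nu}(w')\ge\mathcal P_\nu(w)\exp(-\sum_i(w_i-w_i')^2/4\nu_i^2)$. Let $V'$ and $V''$ be fresh readings at levels $2\nu$ and $\nu/2$. This inequality and \eqref{eq:potential} yield $\ii(V')\preceq-\log\mathcal P_\nu(V)\preceq\ii(V'')$. Both ends are $\approx\ii(Y_\tau)$ by (v). Subtract the two displays and use \eqref{eq:D}.
\end{proof}

\section{The particle bound}\label{app:sweep}
\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
Write $Z_k=Z_{\tau_k}$ and $O=O_{0:K}$. Because the grid contains the levels $v_i<\tau_0$, the vector $O_{k+1}$ is obtained from $O_k$ by copying the coordinates in $I_{k+1}$ from $Z_{k+1}$. Let $P$ be the true law of $(Z_{0:K},O)$. Define $\hat P$ by taking $Z_0\sim\mathcal N(0,q_0I)$, keeping the law of $O_0$ given $Z_0$, and using the transitions \eqref{eq:step} with the same copying rule.

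\emph{Step 1: the two laws are close.} The initial laws have relative entropy at most $\E\norm X^2/2q_0\le2d/q_0$. Put $s_k=1/q_k$ and $e_k=\operatorname{mmse}(\tau_k)\le d/s_k$. Given $(X,Z_k)$, the true transition is \eqref{eq:step} with $X$ in place of $\hat x$. Step $k$ therefore contributes
\[
 \tfrac12(s_{k+1}-s_k)\,\E\norm{X-\hat x(Z_k,\tau_k)}^2-I(X;Z_{k+1}\mid Z_k)
\]
to the relative entropy. By the I-MMSE identity, this is at most $\frac12(s_{k+1}-s_k)(e_k-e_{k+1}+\delta^2q_k)$. Summation by parts gives $\sum_ks_k(e_k-e_{k+1})\le d(1+T)$. Also $s_{k+1}-s_k\le\gamma s_k$ and $\sum_k(s_{k+1}/s_k-1)\le2T$. Hence $\mathrm{KL}(P\Vert\hat P)\le\epsilon^2$, and $\mathrm{TV}(P,\hat P)\le\epsilon$.

\emph{Step 2: the particles when $O$ has law $\hat P$.} Let each particle carry its ancestral path. Define
\[
 w_k(z)=\frac{\hat p(O_{k+1:K}\mid Z_k=z)}{\hat p(O_{k+1:K}\mid O_{0:k})},\qquad
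 L_k=\prod_{j<k}\frac{N^{-1}\sum_if_j(z_j^i)}{\hat p(O_{j+1}\mid O_{0:j})},
\]
where the densities refer to newly copied coordinates. Thus $w_K=L_0=1$. For a set $H$ of paths, which may depend on $O$, put
\[
 \psi_k(z_{0:k})=w_k(z_k)\hat P(H\mid z_{0:k},O),\qquad \Psi_k=\frac{L_k}N\sum_i\psi_k(z_{0:k}^i).
\]
Bayes' rule gives
\[
 f_k(z_k)\int\psi_{k+1}(z_{0:k},z')\,\hat P(dz'\mid z_k,O_{k+1})=\hat p(O_{k+1}\mid O_{0:k})\,\psi_k(z_{0:k}).
\]
Conditionally on $O$, the process $\Psi_k$ is therefore a martingale started from $\Psi_{-1}:=\hat P(H\mid O)$. Its final value is $L_K$ times the fraction of final paths in $H$. It follows that the output path, jointly with $O$, is within total variation $\E(1-L_K)_+$ of $\hat P$.

Now take $H=\{\max_kw_k(z_k)\le\bar w\}$ with $\bar w=9e^t$. Then $\psi_k\le\bar w$ and $\Psi_K\le L_K$. Given $O$ and the earlier generations, $L_k$ is known and the new particles are independent and identically distributed. The conditional variance of $\Psi_k$ is thus at most $\bar wL_k\Psi_{k-1}/N$. For any $a>0$,
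\[
 \E\Bigl(\sum_{k=0}^K\mathbf 1_{\{L_k\le a\}}(\Psi_k-\Psi_{k-1})\Bigr)^2\le(K+1)\bar wa/N .
\]
The process $L_k$ is itself a mean-one martingale for the filtration that reveals observations and particles together. Indeed, each numerator in its definition is a probability density in the next observation. So $\PP(\max_kL_k>a)\le1/a$. Choosing $a=(N/((K+1)\bar w))^{1/3}$ gives
\[
 \E(1-L_K)_+\le\hat P(H^c)+2\bigl((K+1)\bar w/N\bigr)^{1/3}.
\]

\emph{Step 3: return to $P$.} Under $P$, the ratio corresponding to $w_k(Z_k)$ is $e^{D_{\tau_k}}$. This is because, given $(Y,Y_{\tau_k})$, the other observations add only Brownian increments and bridges independent of $Z_k$. The quotient $w_k(Z_k)e^{-D_{\tau_k}}$ is a product of two likelihood ratios $d\hat P/dP$ divided by two others. They are taken along the three filtrations generated by $(Z_{0:k},O)$, by $(Z_{0:k},O_{0:k})$, and by $O_{0:k}$.

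By Doob's inequality, each of these three martingales stays in $[1/2,3/2]$ outside an event of $P$-probability $4\epsilon$. When all three do, $w_k(Z_k)\le9e^{D_{\tau_k}}$ for every $k$. Consequently,
\[
 \hat P(H^c)\le P\bigl(\max_kD_{\tau_k}>t\bigr)+13\epsilon .
\]
Replacing $\hat P$ by $P$ in the input law and in the target law costs $2\epsilon$. This proves \eqref{eq:sweep}.
\end{proof}

\section{Construction and stability of the dithered priors}\label{app:dither}
\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(a) We use random ball carving \cite{charikar}. Put $\rho=\tau\sqrt m=Rg$. Draw independent uniform centers in $\Ball(0,4\sqrt d)$, and assign each point to the first center at distance less than $\rho$. By compactness, finitely many centers suffice almost surely.

Fix $z\in\Ball(0,2\sqrt d)$. A cell meeting $\Ball(z,2g)$ has its center in $\Ball(z,\rho+2g)$, and that center comes no later than the first one at distance less than $\rho-2g$ from $z$. The number of such cells is thus dominated by a geometric variable with success probability
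\[
 \bigl((R-2)/(R+2)\bigr)^d\ge e^{-5d/R}\ge e^{-m}.
\]
It exceeds $M$ with probability at most $e^{-n^2}$. The ball $\Ball(0,2\sqrt d)$ has a $g$-net with at most $(1+4\sqrt d/g)^d\le(R^2/\sigma)^d<e^{n^2}$ points. Some realization therefore works at every net point, and it has the required property.

(b) By the Minkowski--Hlawka theorem \cite{cassels}, any centered ball of volume less than one contains no nonzero point of some lattice of covolume one. This applies to the ball of radius $\sqrt m/5$ in $\R^m$. Scale such a lattice by $5R/b$, call it $\mathcal L^*$, and let $\mathcal L$ be its dual. Poisson summation gives
\[
 \theta_s(w)=\sum_{k\in\mathcal L^*}e^{-2\pi^2s^2\norm k^2}\cos(2\pi k\cdot w).
\]
The points of $b\mathcal L^*$ are $R\sqrt m$-separated, so at most $(2j+3)^m$ of them have norm below $(j+1)R\sqrt m$. For $s\ge b/\sqrt2$,
\[
 |\theta_s-1|+b\norm{\nabla\theta_s}\le\sum_{0\ne k\in b\mathcal L^*}(1+2\pi\norm k)e^{-\pi^2\norm k^2}\le\sum_{j\ge1}(2j+3)^me^{-j^2R^2m}\le\eta,
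\]
since $R^2m=Rn$ and $R\ge c_0$.
\end{proof}

We record two consequences. First, $\E[e^{\norm\Delta^2/4b^2}\mid u,J]=2^{m/2}\theta_{\sqrt2b}(u_J)/\theta_b(u_J)\le2^{m/2+1}$, and $g^2/b^2=Rn$. Hence, for every $u$ and a standard Gaussian $\xi\in\R^d$,
\begin{equation}\label{eq:tails}
 \PP(\norm\Delta>g/2\mid u)\le\eta,\qquad \PP(b\norm\xi>g/2)\le\eta,\qquad \E[\norm\Delta^2\mid u]\le5mb^2 .
\end{equation}
In particular, Propositions~\ref{prop:mismatch} and \ref{prop:sweep} apply to every $\mu_{\tau,u}$. Second, the probability of the realized displacement is $P(\Delta\mid u_J)=(b/5R)^m\phi_b(\Delta)/\theta_b(u_J)$, so
\begin{equation}\label{eq:atom}
 \log P(\Delta\mid u_J)\approx0 .
\end{equation}
Let $\Near(z)$ denote the set of cells of positive mass that meet $\Ball(z,g)$. It has at most $M$ elements, and $\log M\le c\Lambda$.

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Write $\ti$ for information densities about the pair $(X,\Delta)$, conditional on $u$. For observations of $\tilde X$, these are the information densities of the prior $\mu_{\tau,u}$. Parts (i)--(iii) of Lemma~\ref{lem:info} hold for $\ti$ with the same proofs. Put $s=r/R^2$. Since $(X,Z_s)$ is independent of $u$ and the law of $Z_s$ depends on the pair only through $X$, we have $\ti(Z_s)=\ii(Z_s)$.

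\emph{Step 1: the dithered state says little more than a finer undithered state.} We claim that
\begin{equation}\label{eq:K1}
 \ti(\tilde Z_r\mid Z_s)\preceq0 .
\end{equation}
By \eqref{eq:tails}, we may assume $\norm\Delta\le g/2$ and $\norm{Z_s-X}\le r\sqrt m/(2R)$. If $r\ge\tau$, then $\norm{\tilde X-Z_s}\le r\sqrt m$, and part (iii) applies.

If $r<\tau$, then $J\in\Near(Z_s)$. Use (iii) with the following kernel. Choose $j$ uniformly in $\Near(Z_s)$, draw a displacement $\Delta'$ from the coset $u_j$, and return a draw from $\mathcal N(Z_s+\Delta',r^2I)$. Its density at $\tilde Z_r$ is at least
\[
 M^{-1}P(\Delta\mid u_J)\,\phi_r(\tilde Z_r-Z_s-\Delta).
\]
Now \eqref{eq:atom} and the Gaussian calculation in (iii) prove \eqref{eq:K1}.

\emph{Step 2: dithering does not destroy measurement information.} Let $S$ be either $Z_s$ or a constant, and let $V$ be a fresh reading of $X$. We claim that
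\begin{equation}\label{eq:K2}
 \ti(V+\Delta\mid S)\succeq\ii(V\mid S).
\end{equation}
Write $p$ for densities of $V$ and $\tilde p$ for densities of $V+\Delta$. The two information densities have the same numerator $p(V\mid X)$. It therefore suffices to compare $p(V\mid S)$ with
\[
 \tilde p(V+\Delta\mid S,u)=\sum_jP(j\mid S)\,\tilde p(V+\Delta\mid S,j,u_j).
\]
Given $(X,S,V,\Delta)$, the phases with $j\ne J$ retain their original law. The sum of those terms has conditional mean at most the phase-averaged density $\tilde p(V+\Delta\mid S)$. Since $\Delta$ is independent of $(X,S,V)$, inequality \eqref{eq:basic} gives $\log\tilde p(V+\Delta\mid S)\preceq\log p(V\mid S)$.

For the term $j=J$, note that $u_J$ is determined by $\Delta$, and that $V$ has density $p(\cdot\mid S,J)$ given $(S,J,\Delta)$. By \eqref{eq:basic}, the logarithm of this term is
\[
 \preceq\log\bigl[P(J\mid S)\,p(V\mid S,J)\bigr]\le\log p(V\mid S).
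\]
This proves \eqref{eq:K2}.

\emph{Step 3: comparison.} Take $V$ at levels $r\vee v_i$. Parts (i) and (v), with \eqref{eq:K1} and \eqref{eq:K2}, give
\[
 \tilde F_r\approx\ti(\tilde Z_r)-\ti(V+\Delta)\preceq\ii(Z_s)-\ii(V)\approx F_s .
\]
Next take $V$ at levels $v_i$. Using (ii), then \eqref{eq:K1} and (i), and finally \eqref{eq:K2}, we obtain
\[
 \ti(V+\Delta\mid\tilde Z_r)\succeq\ti(V+\Delta\mid\tilde Z_r,Z_s)\succeq\ti(V+\Delta\mid Z_s)\succeq\ii(V\mid Z_s).
\]
Since $\kappa_r\approx\kappa_s$, part (v) yields $\tilde C_r\preceq C_s$. Hence $\tilde B_r\preceq B_s$.
\end{proof}

\section{Proof of the barrier law}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\tau_0=n^2$, $\tau_K=\sigma e^{-n}$, and $\gamma=n^{-4}$. Then $T\le cn$ and $\epsilon\le c/n$, and there is an admissible grid with $K\le cn^5$.

Put $r_j=\sigma^{j/\ell}$ for $1\le j\le\ell$. Every $\tau_k\in[\sigma,R]$ satisfies $1\le\tau_k/r_j\le R\sigma^{-1/\ell}$ for some $j$. At the remaining scales, $D_{\tau_k}\preceq0$. Proposition~\ref{prop:mismatch} therefore gives
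\begin{equation}\label{eq:maxD}
 \max_kD_{\tau_k}\preceq\max_{j\le\ell}B_{r_j}+(m/\ell)\log(1/\sigma).
\end{equation}
For $t'=t+(m/\ell)\log(1/\sigma)+c\Lambda$, it follows that $\PP(\max_kD_{\tau_k}>t')\le\ell\beta(t)+c/n$. Apply Proposition~\ref{prop:sweep} with threshold $t'$ and $N=\lceil n^8e^{t'}\rceil$. Since $\PP(\norm{Z_{\tau_K}-X}>\sigma\sqrt d)\le e^{-2n}$, the error bound for $\mu$ follows, and $KN$ has the stated size.

For $\mu_{\tau,u}$, relation \eqref{eq:maxD} holds with $\tilde B_{r_j}$ in place of $B_{r_j}$. Propositions~\ref{prop:stable} and \ref{prop:mismatch}(a) give $\tilde B_{r_j}\preceq B_{\sigma\vee(r_j/R^2)}$. Averaging \eqref{eq:sweep} over $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\tau<R^2\sigma$, then $B_\tau\preceq\kappa_\tau\approx0$, and there is nothing to prove. We therefore assume $b\ge\sigma$, which implies $\sigma\sqrt d\le g/2$.

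\emph{Step 1: at scales $r\ge b$, the denoiser ignores the phases.} Let $\Sigma$ be diagonal, with entries $r^2+b^2$ in the measured coordinates and $r^2$ in the others. Put $a=b^2/(b^2+r^2)$ and $s^2=ar^2\ge b^2/2$. By Bayes' rule, the density of $\tilde Z_r$ at $z$, given $u$ and $X=x$ in cell $j$, is the $\mathcal N(x,\Sigma)$ density multiplied by
\[
 \zeta(x,z)=\theta_s\bigl(u_j-a(z-x)_{1:m}\bigr)\big/\theta_b(u_j).
\]
Lemma~\ref{lem:geometry} gives $|\zeta-1|\le3\eta$ and $\norm{\nabla_z\log\zeta}\le2a\eta/b\le\eta/r$.

The true score is the posterior mean of $\Sigma^{-1}(X-z)+\nabla_z\log\zeta$. Removing the factor $\zeta$ changes this posterior by a density in $[1-7\eta,1+7\eta]$. So the true score is within $7\eta\sqrt d/r^2+\eta/r$ of the score of $\mu*\mathcal N(0,\Sigma)$. Define
\[
 \hat x(z,r)=z+r^2\nabla\log\bigl(\mu*\mathcal N(0,\Sigma)\bigr)(z).
\]
It does not depend on $u$, and its error is at most $(7\eta\sqrt d/b+\eta)r\le e^{-n}r$ at every $z$.

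\emph{Step 2: at scales $r<b$, the denoiser sees only nearby phases.} Write $\tilde Z_r=\tilde X+r\xi$, and let $\bar\xi$ be the projection of $\xi$ onto $\Ball(0,e^{2n})$. Define
\[
 \hat x(z,r)=z-r\,\E\bigl[\bar\xi\mid\tilde Z_r=z,\ J\in\Near(z),\ u\bigr],
\]
with $\hat x(z,r)=z$ if $\Near(z)$ is empty. This depends only on the phases of the cells in $\Near(z)$.

The extra conditioning changes the mean of $\bar\xi$ by at most $2e^{2n}\PP(J\notin\Near(z)\mid\tilde Z_r=z,u)$. By \eqref{eq:tails}, this probability has mean at most $2\eta$. Also $\norm{\xi-\bar\xi}\le e^{-2n}\norm\xi^2$. The root mean square error, divided by $r$, is thus at most
\[
 2e^{2n}\sqrt{2\eta}+2de^{-2n}\le e^{-n}.
\]
Steps 1 and 2 define an $e^{-n}$-accurate denoiser for every $u$.

\emph{Step 3: the true cell is a witness.} Realize the sampler's input as $\tilde Y=Y+\Delta$. Let $\tilde p(y\mid j,u_j)$ be its density given $J=j$ and the phase of that cell. Let $\tilde p(y\mid j)$ and $P(j\mid y)$ refer to the joint law of $(J,\tilde Y)$ with the phases averaged out. Put $t'=t-c_1\Lambda$, with $c_1$ an absolute constant chosen below. Call $j$ a \emph{witness} for $(y,u)$ if
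\begin{equation}\label{eq:witness}
 P(j\mid y)\le e^{-t'}\qquad\text{and}\qquad\tilde p(y\mid j,u_j)\ge e^{t'}\tilde p(y\mid j).
\end{equation}

The diameter bound and Lemma~\ref{lem:info}(iii) give $\ii(Z_\tau\mid J)\approx0$. Parts (i) and (ii) then imply
\begin{equation}\label{eq:cell}
 \ii(J)\succeq\ii(Z_\tau),\qquad \ii(Y\mid J)\preceq\ii(Z_\tau\mid J)+\ii(Y\mid Z_\tau,J)\preceq\ii(Y\mid Z_\tau).
\end{equation}
With the phases averaged out, $\tilde Y$ is a reading of $X$ at levels $(v_i^2+b^2)^{1/2}$. Hence $\ii(\tilde Y)\approx\ii(Y_\tau)$, and
\[
 -\log P(J\mid\tilde Y)=\ii(J,\tilde Y)-\ii(\tilde Y)\succeq\ii(J)-\ii(Y_\tau)\succeq F_\tau .
\]
Next let $p_*=\prod_i(2\pi v_i^2)^{-1/2}$. Then $\tilde p(\tilde Y\mid J)\le p_*e^{-\kappa_b}$. Keeping only the realized displacement gives
\[
 \tilde p(\tilde Y\mid J,u_J)\ge P(\Delta\mid u_J)\,p(Y\mid J)=P(\Delta\mid u_J)\,p_*\,e^{-\chi_m^2/2-\ii(Y\mid J)} .
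\]
By \eqref{eq:atom}, \eqref{eq:cell}, and $\kappa_b\approx\kappa_\tau$, we get $\log[\tilde p(\tilde Y\mid J,u_J)/\tilde p(\tilde Y\mid J)]\succeq C_\tau$. For a suitable $c_1$, therefore,
\begin{equation}\label{eq:true}
 \PP\bigl(J\text{ is a witness for }(\tilde Y,u)\bigr)\ge\PP(B_\tau>t)-c/n .
\end{equation}

\emph{Step 4: a cheap sampler finds no witness.} Suppose the sampler makes at most $Q$ evaluations. Say that it \emph{opens} the cells in $\Near(z)$ when it queries at $z$, and the cells in $\Near(\hat X)$ when it stops. It opens at most $M(Q+1)$ cells. By Steps 1 and 2, each choice depends only on $\tilde Y$, its random seed, and the phases of cells already opened.

Condition on the seed and on $(J,u_J,\tilde Y)$. The other phases are independent and have their original law. By Markov's inequality, each newly opened cell $j\ne J$ satisfies the second condition in \eqref{eq:witness} with conditional probability at most $e^{-t'}$.

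To treat the cell $J$, let $u'$ be obtained from $u$ by resampling $u_J$. Then $u'$ is independent of $(J,\tilde Y)$. The runs with $u$ and $u'$, on the same input and seed, agree until $J$ is opened. So one run opens $J$ exactly when the other does. Given $(\tilde Y,u')$ and the seed, the second run is determined, and $J$ still has law $P(\cdot\mid\tilde Y)$. The probability that $J$ is opened and satisfies the first condition in \eqref{eq:witness} is thus at most $M(Q+1)e^{-t'}$. Altogether,
\begin{equation}\label{eq:search}
 \PP(\text{a witness is opened})\le2M(Q+1)e^{-t'}\le1/n
\end{equation}
when $Q\le e^{t-c\Lambda}$ and $t\ge c\Lambda$, with $c$ large enough.

\emph{Step 5: conclusion.} Let $X'$ be an exact posterior sample under $\mu_{\tau,u}$, coupled in any way with $\hat X$. The triple $(u,\tilde Y,X')$ has the law of $(u,\tilde Y,\tilde X)$. By \eqref{eq:tails} and \eqref{eq:true}, a witness meets $\Ball(X',g/2)$ with probability at least $\PP(B_\tau>t)-c/n$. If also $\norm{\hat X-X'}\le\sigma\sqrt d\le g/2$, that witness lies in $\Near(\hat X)$ and has been opened. Inequality \eqref{eq:search} now gives the stated error.
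\end{proof}

\section{Proof of the profile formula}\label{app:profile}
\begin{proof}[Proof of Theorem~\ref{thm:profile}]
\emph{Lower bound.} Lemma~\ref{lem:info}(i) and (iv) give
\begin{align*}
 \ii(Y_\tau)&\preceq\ii(Z_r,Y_\tau)\preceq G_r-\kappa_\tau&&(r\ge\tau),\\
 \ii(Z_\tau,Y)&\preceq\ii(Z_r,Y)\preceq G_r&&(r\le\tau).
\end{align*}
Thus $F_\tau\succeq G_\tau-G_r$ for $r\ge\tau$, and $C_\tau=G_\tau-\ii(Z_\tau,Y)\succeq G_\tau-G_r$ for $r\le\tau$. Since $|\mathcal T|\le cn$, we obtain $B_\tau\succeq\Prom_\tau(G)$.

\emph{A projection estimate.} Let $A$ be randomly oriented, let $s\in\mathcal T$, and let $V$ be a fresh reading at levels $\nu_i=s\vee v_i$. We show that every prior on $\Ball(0,\sqrt d)$ satisfies
\begin{equation}\label{eq:proj}
 -\ii(V)\preceq\max_{r\in\mathcal T,\,r\ge s}\bigl[\log\mu(\Ball(X,r\sqrt m))+\kappa_s-\kappa_r\bigr].
\end{equation}
Condition on $X$, and fix a point $x$ at distance $\rho$ from it. In the singular coordinates, $X-x=\rho\chi/\norm\chi$ for a standard Gaussian vector $\chi\in\R^d$. Averaged over the noise in $V$, the integrand of $\mathcal P_\nu(V)$ is at most $\exp(-\sum_i(X_i-x_i)^2/4\nu_i^2)$. The event $\norm\chi^2\le2d$ has probability at least $1/2$ and is independent of $\chi/\norm\chi$. The further average over the orientation is therefore at most
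\[
 2\,\E\exp\Bigl(-\sum_{i\le m}\frac{\rho^2\chi_i^2}{8d\nu_i^2}\Bigr)=2\prod_{i\le m}\Bigl(1+\frac{\rho^2}{4d\nu_i^2}\Bigr)^{-1/2}.
\]
If $\rho>r\sqrt m/2$, then $\rho^2/4d\ge r^2/R$. Since $\nu_i^2\le v_i^2+s^2$, the last expression is then at most $2R^{m/2}e^{\kappa_s-\kappa_r}$.

Split the support into the ball $\Ball(X,s\sqrt m)$ and the dyadic shells with outer radii $r\sqrt m$, where $r\in\mathcal T$ and $r>s$. These sets cover it, because $R\sqrt m/2\ge2\sqrt d$. We obtain
\[
 \E[\mathcal P_\nu(V)\mid X]\le2R^{m/2}\sum_{r\in\mathcal T,\,r\ge s}\mu(\Ball(X,r\sqrt m))\,e^{\kappa_s-\kappa_r}.
\]
Markov's inequality and \eqref{eq:potential} prove \eqref{eq:proj}.

\emph{Upper bound.} With $s=\tau$, estimate \eqref{eq:proj} and Lemma~\ref{lem:info}(v) give
\begin{equation}\label{eq:Fup}
 F_\tau\preceq G_\tau-\min_{r\in\mathcal T,\,r\ge\tau}G_r^\circ .
\end{equation}
Next condition on $Z_\tau$. The pair $(X,Z_\tau)$ is independent of the orientation, so \eqref{eq:proj} applies to the prior $\mu'=\PP(X\in\cdot\mid Z_\tau)$. Take $s=\min\mathcal T<2\sigma$, so that $\kappa_s\approx0$ and $v_i\le\nu_i\le2v_i$. By Lemma~\ref{lem:info}(v),
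\[
 C_\tau\preceq\max_{r\in\mathcal T}\bigl[\kappa_\tau-\kappa_r+\log\mu'(\Ball(X,r\sqrt m))\bigr].
\]
The terms with $r\ge\tau$ are nonpositive. For the others, Bayes' rule gives
\[
 e^{-\ii(Z_\tau)}\mu'(\Ball(X,r\sqrt m))=\int_{\Ball(X,r\sqrt m)}\frac{\phi_\tau(Z_\tau-x)}{\phi_\tau(Z_\tau-X)}\,\mu(dx).
\]
Given $X$, the right side has mean $\mu(\Ball(X,r\sqrt m))$. Hence
\begin{equation}\label{eq:Cup}
 C_\tau\preceq\max\Bigl\{0,\ \max_{r\in\mathcal T,\,r<\tau}(G_\tau-G_r^\circ)\Bigr\}.
\end{equation}
Finally, $G_r\preceq G_r^\circ$ by Lemma~\ref{lem:info}(vi). In \eqref{eq:Fup} and \eqref{eq:Cup} we may therefore replace every $G_r^\circ$ by $G_r$, or replace $G_\tau$ by $G_\tau^\circ$. These replacements give $B_\tau\preceq\Prom_\tau(G)$ and $B_\tau\preceq\Prom_\tau(G^\circ)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Since $\kappa_r$ is convex in $\log r$, the curve $G^\circ$ is within $h(X)$ of a convex function of $\log r$. A convex function on an interval is at most the larger of its endpoint values. Thus $\Prom_\tau(G^\circ)\le2h(X)$ for every $\tau\in[\sigma,1]$. Theorem~\ref{thm:profile} and \eqref{eq:maxD}, with $\ell=\lceil\log(1/\sigma)\rceil$, yield $\max_kD_{\tau_k}\preceq2h(X)$. Apply Proposition~\ref{prop:sweep} with the parameters from the proof of Theorem~\ref{thm:main}(a), and average over the orientation.
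\end{proof}

\end{document}
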